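# Computing Non-linear Binary Input Functions over a CDMA System: Improved Lower Bounds and a Converse for Many Users

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the computation of a function of $L$ binary observations over a CDMA channel with binary signatures of length $N$ and Gaussian noise of variance $\sigma^2$. For functions of $r$ parities and $N>r$, Mohammadi, Gohari and Aghaeinia gave a lower bound on the computational capacity $C_N$. We prove a lower bound that contains theirs and holds for every $N$. When $r\ll N\le 2^{o(r)}$, it reduces the effective noise variance by a factor of order $\log(N/r)$. A second lower bound exploits repeated columns of the parity check matrix. We also prove upper bounds, for functions that cannot be written with fewer parities and observations that, given a hidden state, are independent and bounded away from deterministic. Under these assumptions the bounds meet asymptotically in three regimes with many users. In one of them, the parities belong to $r\to\infty$ equal disjoint groups of $r^{\alpha+o(1)}$ users, $1+\sigma^2=r^{\beta+o(1)}$ and $N\log L=o(L)$, where $\alpha>0$ and $0\le\beta<1$. Then $C_N\sim\min\{1/N,\ (1+\frac{1-\beta}{\alpha})/r\}$.**

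## I. Introduction

A receiver that wants only a function of distributed sources can benefit from interference, provided the code and the channel match the function [2], [3]. Mohammadi, Gohari and Aghaeinia [1] asked how much of this benefit remains when the transmitters are cell-phones that must use CDMA. They considered functions that are constant on the cosets of a linear code with $r$ parity checks. Their scheme repeats the parity check matrix to form signatures of length $N>r$, and reduces the received signal modulo 2. No converse was proved.

One ingredient of their bound is the rate of Slepian–Wolf coding with a common matrix, which was determined by Lalitha et al. [4]. General coding theorems for computation over a given multiple access channel are also available [5], [6]. These results do not tell us how to choose the signatures, or how far the resulting rates are from capacity.

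We give two new signature designs, both valid for arbitrary source distributions. The first applies to every parity check matrix and every $N$, and has the theorem of [1] as a special case. The second applies to matrices with repeated columns, and can deliver more than one parity per chip.

We then prove a converse for arbitrary non-linear encoders. It assumes that the parity check matrix is minimal for the function and that the observations are noisy and conditionally independent. Under these assumptions we obtain the first-order capacity in three regimes with many phones:

- general functions, with sufficiently long signatures and fixed noise;
- repeated Hamming matrices, with vanishing noise;
- functions of disjoint parities, with polynomially scaling parameters and noise variance polynomially smaller than $r$.

The capacity for general finite parameters remains open.

Section II explains the ideas informally, and Section III defines the model. Section IV treats an auxiliary coin weighing problem. Section V states the results and compares them with earlier work. Examples are in Section VI and proofs in Section VII.

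## II. Signatures as Elements of a Finite Field

Ignore the noise, and take three phones with signatures $(1,1)^t$, $(1,0)^t$ and $(0,1)^t$, as in the opening example of [1]. If they send bits $T_1,T_2,T_3$, reduction modulo 2 gives $T_1+T_2$ and $T_1+T_3$. The total parity is not in the span of these two forms.

Now regard the signatures as the nonzero elements $a_1,a_2,a_3$ of $\mathbb F_4$, with basis $1,\omega$. Phone $j$ regards two consecutive observations as an element $\xi_j\in\mathbb F_4$, and sends the two coordinates of $a_j^{-1}\xi_j$. Modulo 2, the two received symbols are elements $y_1,y_2\in\mathbb F_4$, and
$$y_1+\omega y_2=\sum_j (a_j^{-1}\xi_j)a_j=\xi_1+\xi_2+\xi_3.$$
So any nonzero signatures can carry any one parity at full rate. For $N\le r$ we may therefore design the signatures for $N$ of the parities, and pay one more slot for each remaining parity.

Reduction modulo 2 also discards information. Suppose that $r$ groups of $m$ phones send fair bits. The number of ones in a group has entropy about $\frac12\log m$, while a chip can carry about $\frac12\log(mr)$ bits. We may thus hope for $\log(mr)/\log m$ group counts per chip.

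A parity has far less entropy than a count, so this might seem wasteful. Our converse shows that it is optimal to first order. The reason is that doubling a phone's signal erases its contribution to the parities but not its contribution to the real sum. A good code for many phones can then be superposed at amplitudes $1,2,4,\dots$, up to about $\sqrt m$, and the channel must be able to carry the parities of all these layers.

## III. The Communication Model

We use the model of [1]. Logarithms are to base 2, and $h_2$ is the binary entropy function.

**Table I. Notation**

| Variable | Description |
|---|---|
| $O_j$, $1\le j\le L$ | Binary observation of phone $j$ |
| $f$ | Function to be computed, possibly vector valued |
| $\mathbf H$, $\mathbf h_j$ | Binary $r\times L$ matrix and its $j$-th column |
| $V=\mathbf HO$ | Syndrome, computed over $\mathbb F_2$ |
| $T_j$, $\mathbf s_j$ | Encoder output and signature of phone $j$ |
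| $N$, $\sigma^2$ | Signature length and noise variance |

*Definition of a code:* The phones observe $k$ i.i.d. copies of $(O_1,\dots,O_L)$. Phone $j$ has a signature $\mathbf s_j\in\{0,1\}^N$ and an encoder mapping $O_j^k$ to $T_j^n\in\{0,1\}^n$. It transmits $X_j=T_j^n\otimes\mathbf s_j$, which occupies $n$ slots of $N$ chips. The decoder sees $\sum_jX_j+Z$, where the addition is real and $Z$ is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. It errs unless it recovers all $k$ values of $f(O)$. The rate is $k/(nN)$.

*Computational capacity:* $C_N$ is the supremum of the rates achievable with vanishing error probability as $n\to\infty$. Limits in other parameters are taken afterwards.

Throughout, $f(o)$ depends only on $\mathbf Ho$. Two quantities are taken from [1].

- $\mathfrak R$ is the infimum of the rates $k'/k$ of binary $k'\times k$ matrices $B$ such that $V_1^k,\dots,V_r^k$ can be recovered reliably from $BV_1^k,\dots,BV_r^k$. Always $\mathfrak R\le1$. If $\mathfrak R=0$, we read $1/\mathfrak R$ as $\infty$.
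- $c(v)$ is the capacity of the *mod-2 channel*, which adds $\mathcal N(0,v)$ noise to a bit and reduces the result modulo 2. A uniform input attains it. It is non-increasing in $v$ and tends to 1 as $v\to0$.

The upper bounds need two more definitions.

A *period* of $f$ is a vector $u$ with $f(o+u)=f(o)$ for all $o\in\mathbb F_2^L$. We call $\mathbf H$ *minimal* if it has rank $r$ and its kernel is the set of all periods of $f$. Every non-constant $f$ has a minimal matrix.

The observations are *$p$-noisy*, where $0<p\le\frac12$, if there is a finite-valued $S$ given which they are independent and $p\le \Pr(O_j=1\mid S)\le1-p$ for all $j$. This covers independent biased bits. It also covers the model simulated in [1], a common bit seen through independent binary symmetric channels, when the crossover probabilities lie in $[p,1-p]$.

## IV. Coin Weighing With Heavy Coins

Call a binary matrix $D$ *$d$-detecting* if $Dx\ne0$ for every nonzero integer vector $x$ with $\|x\|_\infty\le d$. Such matrices are classical [7], [8], and for binary data they give errorless codes for overloaded CDMA [9]. We need a good leading constant when $d$ is a power of the number of rows. We obtain it by combining Lindström's construction [7] with Schmidt's example for the sharpness of Siegel's lemma [10].

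**Claim 1.** Let $n_0,d\to\infty$ with $\frac{\log n_0}{2\log d}\to\theta\in(0,\infty)$. There are $d$-detecting matrices with $n_0$ rows and $(1+\theta-o(1))n_0$ columns.

*Proof:* Fix positive integers $e,g$ with $e/g<\theta$. It suffices to obtain $(1+e/g-o(1))n_0$ columns.

For large $d$, choose distinct primes $\pi_{ij}\in(d^{1/g},2d^{1/g}]$ for $i\le g$ and $j\le e$. Put $\Pi_i=\prod_j\pi_{ij}$, and define a $g\times(e+g)$ integer matrix $W$ by
$$(Wx)_i=\sum_{j=1}^e\frac{\Pi_i}{\pi_{ij}}x_j+\Pi_ix_{e+i}.$$
Suppose $Wx=0$ for an integer vector with $\|x\|_\infty\le d$. Reduction modulo $\pi_{ij}$ shows that, for $j\le e$, the entry $x_j$ is divisible by $\prod_i\pi_{ij}>d$. These entries therefore vanish, and so $x=0$. The entries of $W$ are at most $2^ed^{e/g}\le n_0^{1/2-2\delta}$, for some fixed $\delta>0$ and all large $n_0$.

Let $\nu=\lfloor\log(n_0/\log n_0)\rfloor$, and let $\mathcal A$ consist of the subsets of $[1:\nu]$ of size at least $(\frac12-\delta)\nu$. Then $|\mathcal A|=(1-o(1))2^\nu$. Each $a\in\mathcal A$ has $2^{|a|-1}\ge n_0^{1/2-2\delta}$ subsets of even size, so we can choose a family $\mathcal E_{aij}$ of exactly $W_{ij}$ of them.

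Form a matrix with rows $(i,z)$, where $i\le g$ and $z\subseteq[1:\nu]$, and columns $(a,j)$, where $a\in\mathcal A$ and $j\le e+g$. Its entry is 1 if $z\cap a\in\mathcal E_{aij}$, and 0 otherwise.

Suppose a nonzero integer vector $x$ with $\|x\|_\infty\le d$ lies in its kernel. Choose $a$ maximal under inclusion such that $(x_{aj})_j\neq0$. For each $i$, add the equations $(i,z)$ over $z\subseteq a$ with signs $(-1)^{|z|}$. A column $(a',j)$ with $a'\not\supseteq a$ cancels, because toggling an element of $a\setminus a'$ in $z$ does not change its entry. Columns with $a'\supsetneq a$ have $x_{a'j}=0$. What remains is $\sum_jW_{ij}x_{aj}=0$ for all $i$, a contradiction.

Finally, place $\lfloor n_0/(g2^\nu)\rfloor$ copies of this matrix along a diagonal and pad with zero rows. ∎

Against noise we use the standard matrices of Hadamard multiplexing [11]. Let $M_b$ have rows and columns indexed by the nonzero vectors of $\mathbb F_2^b$, with entries $\langle x,y\rangle\bmod2$.

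**Claim 2.** $M_b$ is invertible over $\mathbb R$, and each row of its inverse has squared norm $(2^b-1)/4^{b-1}$.

*Proof:* Let $J$ be the all-one matrix. Counting gives $M_b^2=2^{b-2}(I+J)$ and $JM_b=2^{b-1}J$. Hence $M_b^{-1}=2^{1-b}(2M_b-J)$, whose entries are $\pm2^{1-b}$. ∎

## V. Main Results

The first two theorems hold for every distribution of the observations.

**Theorem 1.** Let $N\ge1$, and let $\rho$ be an integer with $1\le\rho\le\min(N,r)$. Then
$$C_N\ge\frac{\kappa}{N\,(r-\rho+1)\,\mathfrak R}$$
for each of the following values of $\kappa$.

(a) $\kappa=c(v_b)$, where
$$v_b=\frac{(2^b-1)\,\sigma^2}{4^{b-1}g_b},\qquad g_b=\left\lfloor\frac{N}{(2^b-1)\lceil\rho/b\rceil}\right\rfloor,$$
and $b$ is any positive integer with $g_b\ge1$.

(b) $\kappa=1-h_2(\epsilon)$, if some binary linear $[N,\rho]$ code has maximal error probability at most $\epsilon\le\frac12$ on the mod-2 channel of variance $\sigma^2$.

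The theorem of [1] is part (a) with $\rho=r$ and $b=1$.

**Theorem 2.** Fix $\alpha>0$ and $0\le\beta<1$, and put
$$\gamma=1+\frac{1-\beta}{\alpha}.$$
Consider a sequence of systems in which $\mathbf H$ has $q\to\infty$ distinct columns, each occurring at most $m=q^{\alpha+o(1)}$ times, and $1+\sigma^2=q^{\beta+o(1)}$. For any sequence of signature lengths,
$$C_N\ge\frac{1-o(1)}{\mathfrak R}\min\left\{\frac1N,\frac\gamma q\right\}.$$

For the converse, define a *$(\mu,\rho)$-packing* to be a collection of $\mu\ge1$ disjoint blocks of $\rho\ge1$ phones each, such that the columns in each block are linearly independent and the columns outside all blocks span $\mathbb F_2^r$.

**Theorem 3.** Let $\mathbf H$ be minimal and the observations $p$-noisy. For positive integers $w,t$, put
$$\eta=1-(1-2p)^{2w},\qquad \zeta=\frac{w^2\,4^t\log(\mu\rho+1)}{\mu}.$$

(a) If a $(\mu,\rho)$-packing exists, then
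$$\eta\rho\,C_N\le\frac1{2t}\log\left(1+\frac{3w\rho\,4^t}{1+\sigma^2}\right)+\zeta.$$

(b) Suppose that every choice of signatures admits a $(\mu,\rho)$-packing in which the phones of each block share a signature. Then
$$\eta\rho\,C_N\le\frac{t+\log(w\rho)}{tN}+\zeta.$$

The lower and upper bounds meet in the following cases.

**Theorem 4.** Let $\mathbf H$ be minimal and the observations $p$-noisy, with $p$ fixed.

(a) *General functions.* Let $f$ depend on all $L$ inputs, and fix $\sigma$ and $\delta>0$. If $N\to\infty$, $N\ge(1+\delta)r/c(\sigma^2)$, $L\to\infty$ and $N\log L=o(L)$, then $C_N\sim1/N$.

(b) *Hamming matrices.* Fix $N$ and $r$. Let every nonzero vector of $\mathbb F_2^r$ occur at least $m$ times as a column. Then, as $m\to\infty$ and uniformly in $\sigma$,
$$c(\sigma^2)\le N\max\{1,r-N+1\}\,C_N\le1+o(1).$$
In particular, $C_N\to1/(N\max\{1,r-N+1\})$ as $m\to\infty$ and $\sigma\to0$.

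(c) *Disjoint parities.* Let $\mathbf H$ consist of $m$ copies of the $r\times r$ identity matrix, so that $L=mr$. Let $r\to\infty$, $m=r^{\alpha+o(1)}$, $1+\sigma^2=r^{\beta+o(1)}$ and $N\log L=o(L)$, with $\alpha,\beta,\gamma$ as in Theorem 2. Then
$$C_N\sim\min\left\{\frac1N,\frac\gamma r\right\}.$$

### A. Comparison with the bound of [1] and with other work

The bound of [1] is $c(\sigma^2/\lfloor N/r\rfloor)/(N\mathfrak R)$, for $N>r$. Theorem 1 improves it in three ways, for every $\mathbf H$ and every source.

First, let $N/r\to\infty$ with $\log(N/r)=o(r)$. Taking $\rho=r$ and $b=\lfloor\log(N/r)\rfloor$ gives
$$v_b=(4+o(1))\frac{r\sigma^2}{N\log(N/r)},$$
where [1] has $(1+o(1))r\sigma^2/N$. We do not know whether this logarithmic gain is the best possible.

Second, at fixed noise, part (b) replaces the factor $c$ by $1-o(1)$ once $N\to\infty$ and $N\ge(1+\delta)r/c(\sigma^2)$. In [1] this factor stays away from 1 when $N/r$ is bounded.

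Third, short signatures are allowed. By Theorem 4(b), the resulting factor $r-N+1$ cannot be reduced in a bound that covers all $\mathbf H$.

Theorem 2 can give a larger gain. In the setting of Theorem 4(c), take independent uniform observations, so that $\mathfrak R=1$. Since $c(v)=O(1/(1+v))$, the bound of [1] is at most $r^{-1-\beta+o(1)}$, even after optimizing $N$. It is also always below $1/r$. The capacity is asymptotic to $\gamma/r$ whenever $N\le r/\gamma$.

Our outer code is the usual common linear code of [1]–[3], and the gains come from the signatures and the inner transmission patterns. Grouping rows in Theorem 1(a) borrows from the "four Russians" method [12] and from type-based multiple access [13]. Theorem 1(b) applies the linear computation coding of [2] across the chips.

Merging the transmitters, as suggested in [1], gives an upper bound of order $\log L/H(f(O))$ at fixed noise. In Theorem 4(c) this is too large by at least a factor of order $\log r$. Nazer and Gastpar [5] suggested that the mismatch between the function and the channel might yield better converses, and Theorem 3 is a bound of that kind.

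Several ideas in its proof have precedents. Sumset inequalities have been used in converses for interference channels [14] and for distributed linear computation [15]. Entropies of dependent sums are controlled by those of independent sums in [16]. Running a function decoder on altered inputs appears in [17]. A related optimality result for linear sketches, in a communication game with many players, is proved in [18]. We do not use these results in our proofs.

## VI. Examples

Let $\mathbf H$ have rank $r\ge2$. Let $f(o)=1$ if $\mathbf Ho=0$, and $f(o)=0$ otherwise. This function is non-linear, and $\mathbf H$ is minimal for it. Take independent uniform observations.

For $r=8$ and $N=255$, the effective noise variance in [1] is $\sigma^2/31$. Theorem 1 with $b=\rho=8$ gives $255\sigma^2/4^7\approx\sigma^2/64.25$. This is a gain of about 3.2 dB for every such $\mathbf H$.

For a repeated Hamming matrix with $r=8$, the limits in Theorem 4(b) are as follows.

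| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\lim 1/C_N$ | 8 | 14 | 18 | 20 | 20 | 18 | 14 | 8 | 9 |

Thus the capacity need not be monotone in the signature length.

Finally, take $r$ disjoint groups of $r$ phones. With fixed noise and $N=\lceil r/2\rceil$, the capacity is asymptotic to $2/r$, so each chip carries two parities. With $\sigma^2=\sqrt r$ and $N=2r$, it is asymptotic to $1/(2r)$, while the bound of [1] is $O(r^{-3/2})$ for every $N>r$.

## VII. Proofs

We begin with the outer code. A *frame* is a scheme with fixed signatures in which phone $j$ maps an input $\xi_j\in\mathbb F_2^e$ to its bits in $\ell$ slots. Let $Y$ denote the signal received during the frame.

**Claim 3.** Suppose that the span of a family of linear forms $\psi$ in $(\xi_1,\dots,\xi_L)$ contains all entries of $\sum_j\mathbf h_j\xi_j^t$. Suppose also that $I(\psi;Y)\ge\kappa>0$ for each form when the inputs are independent and uniform. Then $C_N\ge e\kappa/(\ell N\mathfrak R)$.

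*Proof:* Fix a small $\epsilon>0$. Take a $k'\times k$ matrix $B$ as in the definition of $\mathfrak R$, with $k'/k\to\mathfrak R+\epsilon$. Let $\mathbf G$ be a uniformly random binary $n'\times k'$ matrix, with $k'/n'\to\kappa-\epsilon$.

Each phone takes $e$ blocks of $k$ observations. It multiplies each block by $\mathbf GB$ and adds an independent uniform dither known to the receiver. The $i$-th bits of the $e$ resulting words form its input to frame $i$, for $i\le n'$.

Along the frames, the values of $\psi$ form the word $\mathbf Gy_\psi$ plus a known dither. Here $y_\psi$ is the corresponding linear combination of the blocks compressed by $B$. The frame inputs are i.i.d. uniform, and independent of $\mathbf G$ and the observations. The word of a wrong candidate $y$ differs from the true word by $\mathbf G(y-y_\psi)$, so it is uniform and independent of the received signal. Joint typicality decoding therefore recovers each $y_\psi$ with vanishing error probability.

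Linear combinations of the $y_\psi$ give $BV_1^k,\dots,BV_r^k$ for each of the $e$ blocks. These give the syndromes, and hence $f$. Some fixed choice of $\mathbf G$ and the dithers does at least as well as the average. The rate is $ek/(n'\ell N)$, and we let $\epsilon\to0$. ∎

### Proof of Theorem 1

Give phone $j$ a nonzero label $a_j\in\mathbb F_2^\rho$. The label is the vector of the first $\rho$ entries of $\mathbf h_j$ if that vector is nonzero, and is arbitrary otherwise.

(I) We first choose signatures so that one slot conveys $y=\sum_jT_ja_j\in\mathbb F_2^\rho$.

For part (a), cut each label into $\lceil\rho/b\rceil$ pieces of $b$ bits, padding with zeros. Replace each nonzero piece by the corresponding column of $M_b$, and each zero piece by a zero column. Repeat the result $g_b$ times and pad to length $N$.

The receiver averages the repetitions and applies $M_b^{-1}$. For each position of a piece and each nonzero pattern, it obtains the real sum of $T_j$ over the phones having that pattern in that position. By Claim 2, the added Gaussian noise has variance $v_b$. The parity of this sum is thus seen through the mod-2 channel of variance $v_b$. The span of these parities contains the coordinates of $y$.

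For part (b), let $\mathbf s_j$ be the codeword of $a_j$. Modulo 2, the receiver sees the codeword of $y$ through the mod-2 channel. It can estimate each coordinate of $y$ with error probability at most $\epsilon$.

In both cases we have linear forms in $(T_j)$ whose span contains the coordinates of $y$. Whenever such a form is uniformly distributed, its mutual information with the received symbol is at least $\kappa$.

(II) Identify $\mathbb F_2^\rho$ with $\mathbb F_{2^\rho}$ through a basis $\omega_1,\dots,\omega_\rho$. The frame has inputs $\xi_j\in\mathbb F_{2^\rho}$, and consists of $r-\rho+1$ rounds of $\rho$ slots. In each round, phone $j$ sends the coordinates of an element $z_j$. Let $y_1,\dots,y_\rho$ be the values of $y$ in the slots of that round.

In the first round, take $z_j=\xi_j$ if the first $\rho$ entries of $\mathbf h_j$ are not all zero, and $z_j=0$ otherwise. Then $y_1,\dots,y_\rho$ give the first $\rho$ rows of $\sum_j\mathbf h_j\xi_j^t$.

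For each row $i>\rho$, use one round with $z_j=\mathbf h_j[i]\,a_j^{-1}\xi_j$. Then
$$\sum_{l=1}^\rho\omega_ly_l=\sum_jz_ja_j=\sum_j\mathbf h_j[i]\,\xi_j,$$
which is row $i$.

All these maps are $\mathbb F_2$-linear. Each form from (I) is therefore either identically zero, in which case we discard it, or a uniform bit. Claim 3 applies with $e=\rho$ and $\ell=\rho(r-\rho+1)$. ∎

### Proof of Theorem 2

Call the phones with a common column a *class*. We construct frames in which, for uniform inputs, the receiver learns the number of ones sent by every class with probability $1-o(1)$. Claim 3 then applies to the class parities, with $\kappa=1-o(1)$.

Fix $\gamma'\in(1,\gamma)$. Choose $\beta'\in(\beta,1)$ so that $\gamma''=1+(1-\beta')/\alpha>\gamma'$. It suffices to prove the bound with $\gamma'$ in place of $\gamma$. By passing to subsequences, we may assume that $N/q\to\lambda\in[0,\infty]$. If $\lambda=0$, we may also assume that $N=q^{\tau+o(1)}$ with $\tau\in[0,1]$.

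(I) Given $n_0=q^{\theta+o(1)}$ and $u=q^{a+o(1)}$, with $\theta\ge0$ and $a>0$, we define a binary matrix $P(n_0,u)=M\otimes D$.

If $\theta=0$, take $M=(1)$ and $D=I_{n_0}$. If $\theta>0$, take $M=M_b$ with $b=\lceil\beta'\theta\log q\rceil$, and let $D$ be a $(2\sqrt u\log q)$-detecting matrix from Claim 1 with $\lfloor n_0/(2^b-1)\rfloor$ rows. In both cases:

- $P(n_0,u)$ has at most $n_0$ rows, and has $\bigl(1+\frac{(1-\beta')\theta}{a}-o(1)\bigr)n_0$ columns;
- $D$ has $q^{(1-\beta')\theta+o(1)}$ columns;
- the rows of $M^{-1}$ have squared norm at most $4q^{-\beta'\theta}$.

Unused chips and slots are left silent.

By Hoeffding's inequality, a sum of at most $u$ independent fair bits is within $\sqrt u\log q$ of its mean, except with probability at most $2\exp(-2\log^2q)$. So any $O(q)$ such sums are all within this distance with probability $1-o(1)$. An integer vector $x$ whose entries are this close to known means is determined by $Dx$.

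(II) Suppose $\lambda=0$. Put $\ell=\lceil q/(\gamma'N)\rceil=q^{1-\tau+o(1)}$, so that $\ell N\sim q/\gamma'$. Let
$$P_1=M^{(1)}\otimes D_1=P(N,m),\qquad P_2=M^{(2)}\otimes D_2=P(\ell,mq_1),$$
where $q_1$ is the number of columns of $D_1$. The number of pairs consisting of a column of $P_1$ and a column of $P_2$ is asymptotic to
$$\ell N\left(1+\frac{(1-\beta')\tau}{\alpha}\right)\left(1+\frac{(1-\beta')(1-\tau)}{\alpha+(1-\beta')\tau}\right)=\gamma''\ell N.$$
This exceeds $q$ for large $q$, so we can give each class its own pair. A phone uses its column of $P_1$ as its signature. Over $\ell$ slots, it sends its input bit times its column of $P_2$.

Let $K$ be the array of class counts, with zeros at unused pairs. The received array is $P_2KP_1^t$ plus noise. Inverting the factors $M^{(1)}$ and $M^{(2)}$ gives
$$(I\otimes D_2)\,K\,(I\otimes D_1)^t$$
plus Gaussian noise of variance at most $16\sigma^2q^{-\beta'}\le q^{\beta-\beta'+o(1)}$ in each entry. There are $O(q)$ entries, so rounding removes all the noise with probability $1-o(1)$.

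Each entry of $K'=K(I\otimes D_1)^t$ is a sum of at most $mq_1$ independent fair bits, and each entry of $K$ is a sum of at most $m$. By (I), the receiver recovers first $K'$ and then $K$, with probability $1-o(1)$. Claim 3 with $e=1$ gives the rate $(1-o(1))\gamma'/(q\mathfrak R)$.

(III) Suppose $\lambda\gamma'>1$. For large $q$, the matrix $P(\lceil q/\gamma'\rceil,m)$ has at most $N$ rows and at least $q$ columns. Use its columns as class signatures in a single slot. After $M$ is inverted, the noise variance is at most $4\sigma^2q^{-\beta'}$, so rounding and (I) recover the counts. The rate is $(1-o(1))/(N\mathfrak R)$.

(IV) Suppose $0<\lambda\gamma'\le1$. Fix a large integer $g$, and put $\ell=\lceil g/(\lambda\gamma')\rceil$ and $e=g-\lceil\sqrt g\rceil$.

There is a binary $g\times\ell$ matrix $\Phi$ in which any $e$ cyclically consecutive columns are independent over $\mathbb F_2$, and hence over $\mathbb R$. Indeed, a random matrix fails with probability at most $\ell2^{e-g}$, which is below 1 for large $g$.

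For large $q$, the matrix $P=P(\lfloor N/g\rfloor,m)$ has at least $\lceil q/\ell\rceil$ columns. Split the classes evenly into $\ell$ groups. The $j$-th class of group $i$ gets, as its signature, the Kronecker product of column $i$ of $\Phi$ and column $j$ of $P$.

In each of $\ell$ slots, a different cyclic window of $e$ groups is active. Thus every phone sends $e$ input bits. The receiver separates the active groups with a left inverse of the corresponding columns of $\Phi$. This multiplies the noise variance by a constant that does not depend on $q$. It then decodes each group as in (III).

The rate is $(1-o(1))e/(\ell N\mathfrak R)$. Since $N\sim\lambda q$, and $e/\ell\to\lambda\gamma'$ as $g\to\infty$, the proof is complete. ∎

### Proof of Theorem 3

Take a sequence of codes with rates tending to $R>0$ and error probabilities $P_e\to0$. Pass to a subsequence with fixed signatures, and fix a packing as in the hypothesis.

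For each code, condition on a value of $S^k$ for which the error probability is at most $P_e$. All the bits $O_j[i]$ are now independent, with probabilities in $[p,1-p]$.

We work in the group $\mathbb Z^{nN}\times\mathbb F_2^{r\times k}$, and write its elements as $A=(A^X,A^V)$. Phone $j$ contributes $(X_j,\mathbf h_j(O_j^k)^t)$. Let $Q_i$ be the total contribution of block $i$, and put $G=Q_1+\dots+Q_\mu$. For a finite-valued $A$ independent of $Z$, define
$$\Delta(A)=H(A^V\mid A^X+Z).$$

If $A$, $A'$ and $Z$ are independent, then
$$\Delta(A)\le\Delta(A+A')\le\Delta(A')+I(A;A+A').\tag{1}$$
The first inequality follows by conditioning on $A'$. For the second, put $U=A+A'$ and write
$$\Delta(U)=H(U^V\mid U^X+Z,A)+I(A;U^V\mid U^X+Z).$$
The first term is $\Delta(A')$. The second is at most $I(A;U^V,U^X+Z)\le I(A;U)$.

(I) We show that $\Delta(G)=o(k)$.

Write $f(o)=\phi(\mathbf Ho)$. Since $\mathbf H$ is minimal, $\phi$ has no nonzero period. Hence the function $x\mapsto\phi(v+x)$ determines $v$.

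Given $G^X+Z$, generate $\nu$ independent copies of the observations of the phones outside the blocks. For each copy, add their encoded signals and run the decoder. All $\nu$ runs are correct with probability at least $1-\nu P_e$.

The outside columns contain a basis. So, at a given position $i\le k$, the outside contribution to the syndrome takes each value with probability at least $p^r$. The $\nu$ copies therefore cover $\mathbb F_2^r$ at that position, except with probability at most $2^r(1-p^r)^\nu$. If they cover it and all runs are correct, we learn column $i$ of $G^V$.

Put $\epsilon=\nu P_e+2^r(1-p^r)^\nu$. When $\epsilon\le\frac12$, Fano's inequality applied to each column gives
$$\Delta(G)\le k\bigl(h_2(\epsilon)+r\epsilon\bigr).$$
Letting $n\to\infty$ and then $\nu\to\infty$ proves the assertion.

(II) We find a block for which $\Delta$ remains small on sums of *dependent* copies.

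For $\mathcal I\subseteq[1:\mu]$, put $Q_{\mathcal I}=\sum_{i\in\mathcal I}Q_i$. The coordinates of $Q_{\mathcal I}^X$ lie in $[0:\mu\rho]$. Also $H(Q_{\mathcal I}^V\mid Q_{\mathcal I}^X)\le\Delta(Q_{\mathcal I})\le\Delta(G)$ by (1). Since the blocks are independent,
$$\sum_{i\in\mathcal I}I(Q_i;Q_{\mathcal I})\le H(Q_{\mathcal I})\le\Theta:=nN\log(\mu\rho+1)+\Delta(G).\tag{2}$$

Put $g=w2^t$ and $s=\lfloor(\mu-1)/g\rfloor$. Choose uniformly at random an index $i_0$ and disjoint sets $\mathcal I_1,\dots,\mathcal I_g$, each consisting of $s$ other indices. The sets may be empty.

Given $\mathcal I_u\cup\{i_0\}$, the index $i_0$ is uniform in this set. By (2), the average of $I(Q_{i_0};Q_{i_0}+Q_{\mathcal I_u})$ is at most $\Theta/(s+1)\le g\Theta/\mu$. We can therefore fix a choice with
$$\sum_{u=1}^gI(Q_{i_0};Q_{i_0}+Q_{\mathcal I_u})\le g^2\Theta/\mu.\tag{3}$$

Let $A=\sum_uA_u$ have at most $g$ terms, each distributed as $Q_{i_0}$. The terms may have any joint law, and are taken independent of the actual observations and the noise.

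The sum $A+G$ is obtained by adding the variables $A_u+Q_{\mathcal I_u}$ and the contributions of the remaining blocks. Data processing and the independence of the $Q_{\mathcal I_u}$ give
$$
\begin{aligned}
I(A;A+G)&\le I\bigl((A_u)_u;(A_u+Q_{\mathcal I_u})_u\bigr)\\
&\le\sum_u\bigl[H(A_u+Q_{\mathcal I_u})-H(Q_{\mathcal I_u})\bigr]\\
&\le g^2\Theta/\mu,
\end{aligned}
$$
where the last step is (3). By (1) and part (I),
$$\Delta(A)\le\Delta(G)+g^2\Theta/\mu=nN\zeta+o(n).\tag{4}$$

(III) We superpose layers. Let $E_0,\dots,E_{t-1}$ be independent, each a sum of $w$ independent copies of $Q_{i_0}$. Put
$$F_u=\sum_{l=u}^{t-1}2^{l-u}E_l.$$
Each $F_u$ is a sum of at most $g$ copies of $Q_{i_0}$, some of them repeated, so (4) applies to it. Doubling kills the second component, so $F_u^V=E_u^V$.

The columns of block $i_0$ are linearly independent. Thus $E_u^V$ determines $\rho k$ independent bits, each a modulo-2 sum of $w$ independent copies of an observation. Since $h_2(\frac{1-x}2)\ge1-x^2$, we get $H(E_u^V)\ge\eta\rho k$.

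By the chain rule,
$$
\begin{aligned}
I(F_0^X;F_0^X+Z)&=\sum_{u=0}^{t-1}I(E_u;F_0^X+Z\mid E_0,\dots,E_{u-1})\\
&=\sum_{u=0}^{t-1}I(E_u;F_u^X+2^{-u}Z)\\
&\ge\sum_{u=0}^{t-1}I(F_u^V;F_u^X+Z)\\
&\ge t\,(\eta\rho k-nN\zeta)-o(n).
\end{aligned}\tag{5}
$$
The first inequality uses $F_u^V=E_u^V$ and the fact that adding further noise cannot increase mutual information. The second uses (4).

(IV) It remains to bound the left side of (5) from above.

For part (a), each coordinate of $F_0^X$ is an integer with variance at most $w\rho(4^t-1)/12$. The Gaussian capacity bound limits the information per chip to
$$\tfrac12\log\left(1+\frac{w\rho4^t}{12\sigma^2}\right).$$
An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi \mathrm e(v+\frac1{12}))$. So the information per chip is also at most $\frac12\log(\frac32w\rho4^t)$. Using the first bound when $\sigma\ge1$ and the second otherwise, we obtain
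$$I(F_0^X;F_0^X+Z)\le\frac{nN}2\log\left(1+\frac{3w\rho4^t}{1+\sigma^2}\right).$$

For part (b), $F_0^X$ is the Kronecker product of a sequence of $n$ integers in $[0:w\rho(2^t-1)]$ with one fixed signature. Hence
$$I(F_0^X;F_0^X+Z)\le n\bigl(t+\log(w\rho)\bigr).$$

Insert these bounds in (5), divide by $tnN$, and let $n\to\infty$. ∎

### Proof of Theorem 4

Suppose first that no column is zero, that $r=o(L)$, and that $N\log L=o(L)$. Set aside a basis, and make each remaining phone a block. Theorem 3(b) with $\rho=1$ and $\mu=L-r$ gives, for fixed $w$ and $t$,
$$\eta NC_N\le1+\frac{\log w}t+o(1).$$
Letting $t\to\infty$ and then $w\to\infty$ yields
$$\limsup NC_N\le1.\tag{6}$$
In the lower bounds below we use $\mathfrak R\le1$.

(a) No column is zero, because $f$ depends on every input. Also $r\le N=o(L)$, so (6) applies.

Binary linear codes achieve the capacity of a symmetric binary-input memoryless channel with vanishing maximal error probability [19]. The mod-2 channel is such a channel, so Theorem 1(b) applies with $\rho=r$ and $\epsilon\to0$.

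(b) The lower bound is Theorem 1(a) with $\rho=\min(N,r)$ and $b=1$.

For the upper bound, put $\rho=\max\{1,r-N+1\}$. Choose $m$ disjoint sets of phones, each containing every nonzero column once. Whatever the signatures, each set contains $\rho$ phones with a common signature and independent columns. This is clear if $N\ge r$. If $N<r$ and it failed, the columns belonging to each signature would span a space of dimension at most $r-N$. The set would then have at most $2^N(2^{r-N}-1)<2^r-1$ members, which is impossible.

Take one such block from each of $m-1$ of the sets. The last set spans $\mathbb F_2^r$, so Theorem 3(b) applies with $\mu=m-1$. Let $m$, then $t$, then $w$ tend to infinity. The bound does not involve $\sigma$.

(c) The lower bound is Theorem 2 with $q=r$, and (6) gives $C_N\le(1+o(1))/N$.

For the other upper bound, $m-1$ of the identity matrices form an $(m-1,r)$-packing. Apply Theorem 3(a) with fixed $w$ and $t=\lfloor\frac12\log(m/\log^2r)\rfloor$. Then $\zeta\to0$, and
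$$\frac1{2t}\log\left(1+\frac{3wr4^t}{1+\sigma^2}\right)\to\frac{1+\alpha-\beta}{\alpha}=\gamma.$$
Letting $w\to\infty$ gives $\limsup rC_N\le\gamma$. ∎
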